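# The Computational Price of Matching Greedy Revenue in Differentially Private Double Auctions for Mobile Crowd Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—The DPDA double auction for mobile crowd sensing selects winners greedily and draws a uniform price pair under $\epsilon$-differential privacy. Its revenue guarantee has an additive loss proportional to the total number of tasks $K$. We determine how far this loss can be reduced. We consider uniform-price auctions with private prices, in markets with constantly many prices and constantly many tasks per player. The benchmark is the non-private revenue of DPDA's greedy rule, with ties broken by index. With unlimited time the loss is $O(1/\epsilon)$. We prove that, for $n$ players and fixed $\epsilon$, the optimal running time for loss $\eta K+o(K)$ has exponent $(2\sigma/\epsilon+o(1))\ln(1/\eta)$ in $n$ as $\eta\to0$. Here $\sigma\in[0,1]$ is the exponent of randomized Circuit-SAT, measured in the number of inputs. This characterization needs no complexity assumption. If exhaustive search has the optimal exponent ($\sigma=1$), the best loss in time $O(n^t)$ is $\Theta(Ke^{-\epsilon t/2})$ for large constant $t$. Moreover, loss $K^{1-\Omega(1)}\mathrm{poly}(1/\epsilon)$ is attainable in time $\mathrm{poly}(n,1/\epsilon)$ if and only if $\mathrm{NP}\subseteq\mathrm{BPP}$. The lower bounds use four prices, two task locations and single-task requestors.**

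## I. Introduction

In a mobile crowd sensing (MCS) market, requestors buy sensing tasks from workers who must travel to perform them. Travel budgets make it NP-hard to choose the best winners, so a platform relies on a heuristic. The platform may also want its announced prices to reveal little about any one bid.

Jin, Li, Guo and Yang [1] address both needs in their DPDA scheme. For each price pair, DPDA runs a greedy assignment and records the revenue. It then selects a pair by the exponential mechanism [2]. The sensitivity of the greedy revenue is bounded only by $K$, the number of tasks in the whole market. As a result, the guarantee in [1, Theorem 7] has the additive term

$$\frac{6K}{\epsilon}\ln\Big(e+\frac{\epsilon\,OPT\,|\Gamma|^2}{2K}\Big),\tag{1}$$

where $\Gamma$ is the price set and $OPT$ is the optimal revenue. For $\epsilon\le 6$, this is at least the revenue of any outcome.

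The factor $K$ looks like slack in the analysis. If every player is involved in a bounded number of tasks, the optimal revenue at each price pair has bounded sensitivity. The exponential mechanism with exact winner determination then loses only $O(1/\epsilon)$ for fixed $|\Gamma|$. Thus the greedy revenue can be earned quickly without privacy, and almost all of it can be earned privately without a time limit. We ask whether it can be earned both quickly and privately.

We show that this question is equivalent to one about the complexity of Circuit-SAT. Our results concern uniform-price auctions with private prices in bounded markets, and loss is measured against the greedy revenue with ties broken by index. Let $\sigma$ be the best exponent of Circuit-SAT (Definition 4). Our contributions are as follows.

- We prove that loss $\eta K+o(K)$ requires time exponent at least $(2\sigma/\epsilon)\ln(1/\eta)-O(1)$. The auction may use any algorithm to choose prices and winners. The bound holds even if revenue is promised only on inputs where the greedy rule is exactly optimal among uniform-price outcomes.
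- We design a scheme that attains the same leading constant $2\sigma/\epsilon$. Like DPDA, it is approximately truthful, individually rational and budget balanced.
- We show that no polynomial-time auction can replace (1) by $o(K)$, unless Circuit-SAT can be solved in time subexponential in the number of inputs. Loss $K^{1-\Omega(1)}\mathrm{poly}(1/\epsilon)$ is attainable in time $\mathrm{poly}(n,1/\epsilon)$ exactly when $\mathrm{NP}\subseteq\mathrm{BPP}$.

Section II discusses earlier work, and Section III defines the problem. Section IV describes our scheme. Section V analyzes it and proves the lower bounds. Section VI concludes.

## II. Related Work

McSherry and Talwar [2] introduced the exponential mechanism and applied it to pricing. Huang and Kannan [3] made it truthful for welfare maximization. Private double auctions have been designed for spectrum markets [4] and call auctions [5]. The lower bound of Diana et al. [5] is information-theoretic and does not involve running time. We know of no earlier tight time–revenue tradeoff for a private double auction.

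The closest work concerns private evaluation of functions with unknown sensitivity. Building on inverse sensitivity [6] and the shifted inverse mechanism [7], Linder et al. [8] evaluate an arbitrary black-box function by searching a neighborhood of the input. They prove a query lower bound of the form $n^{\Omega(\log(1/\beta)/\epsilon)}$ for pure privacy and failure probability $\beta$. Steinke and Steinke [9] trade queries against data, and Talwar [10] bounds the oracle calls needed for private repetition. These lower bounds use adversarial oracles, so they do not apply to a fixed, explicitly given heuristic. The bounds in [8], [9] also leave a multiplicative gap in the exponent. We treat one explicit heuristic, allow all algorithms, and determine the leading constant. Our scheme takes its neighborhood maxima from [8] and its distance-based scores from [6], [7].

Computational barriers to privacy are known for synthetic data [11] and coresets [12], where the released object is large. Georgiev and Hopkins [13] derive barriers from the fact that private algorithms with very high success probability are robust. Recent hardness results for private combinatorial optimization appear in [14], [15]. In our hard markets the private output takes only ten values, and the hardness has a converse. We do not use the Exponential Time Hypothesis, whose refutation is reported in [14]. Our parameter $\sigma$ concerns general circuits, and our characterization holds whatever its value.

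Our reduction combines four known ideas: group privacy as used in [13], [16], witness-preserving PCPs as used in [11], the simulation of circuits by a greedy rule [17], and the encoding of a long witness by a few choices from large blocks [18].

## III. System Model and Problem Statement

We use the model of [1]. There are $n$ players, each a requestor or a worker. Requestor $R_i$ has a location and a bundle $T_i$ of tasks. The bundles are disjoint, and $K=\sum_i|T_i|$. Worker $W_j$ has a starting location, a travel budget $D_j$, and a list $\tau_j$ of tasks that it can perform. Distances form a metric. These data and a finite price set $\Gamma\subset(0,1]$ form the *market*, which is public.

The private *profile* $x$ consists of a per-task bid for each requestor and a per-task ask for each worker, all in $(0,1]$. Numbers in the input are rationals with $O(\log n)$ bits.

### A. Problem Formulation

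Let $\Pi=\{(a,p)\in\Gamma^2:a\ge p\}$ and $m=|\Pi|$. At a pair $o=(a,p)$, the *active* players $S_o$ are the requestors bidding at least $a$ and the workers asking at most $p$.

An assignment is *feasible* if every task of every winning requestor goes to one worker who lists it, and each worker can visit its tasks within its budget. An *auction* outputs a pair $o=(a,p)\in\Pi$ and a feasible assignment among $S_o$. It charges $a$ and pays $p$ per task. Its revenue $PR$ is therefore $a-p$ times the number of assigned tasks.

We write Greedy for the winner determination rule of [1, Section IV-A]. Given a set of players, it processes the requestors in decreasing order of bundle size. A worker is *eligible* if it lists an outstanding task of the current requestor and its remaining budget exceeds its distance to that requestor. Greedy repeatedly picks an eligible worker minimizing

$$\frac{\text{number of outstanding tasks of the requestor that the worker does not list}}{\text{remaining budget}-\text{distance}}.\tag{2}$$

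That worker moves to the requestor and takes all the outstanding tasks that it lists. A requestor whose bundle cannot be completed loses. No tie-breaking rule is specified in [1]. We break ties by index, and treat other rules in Theorem 4.

Let $\Delta(S)$ be the number of tasks of winning requestors when Greedy runs on the player set $S$. The *greedy revenue* is

$$G=\max_{o=(a,p)\in\Pi}(a-p)\Delta(S_o).$$

This is the largest score available to the exponential mechanism in DPDA. Theorem 7 of [1] is stated for the smaller benchmark $(G/K)\,OPT$, where $OPT\le K$ is the optimal revenue with individual prices. Theorem 4 covers that benchmark too.

### B. Objectives and Assumptions

**Definition 1.** ***Price Privacy.*** *An auction is $(\epsilon,\delta)$-private if, for every market, all profiles $x,x'$ differing in one entry, and every $E\subseteq\Pi$,*
$$\Pr_x[o\in E]\le e^\epsilon\Pr_{x'}[o\in E]+\delta .$$
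*It is $\epsilon$-private if this holds with $\delta=0$.*

As in the analysis of [1], only the price pair is protected.

**Definition 2.** ***Bounded Market.*** *A market is $d$-bounded if $|T_i|\le d$ and $|\tau_j|\le d$ for all players.*

Unless stated otherwise, we fix constants $d\ge7$ and $q\ge4$ and consider all $d$-bounded markets with $|\Gamma|\le q$.

Deleting a worker from a feasible assignment breaks at most $d$ bundles, and deleting a requestor removes one. By the triangle inequality, dropping these bundles lengthens no route. Hence

$$\text{deleting one player costs at most } d^2 \text{ assigned tasks.}\tag{3}$$

In particular, the optimal revenue at each pair has sensitivity at most $d^2$. This gives the $O(1/\epsilon)$ loss mentioned in Section I.

**Definition 3.** ***Loss.*** *The loss of an auction at a profile is $G-E[PR]$. The auction has loss rate $\eta$ if its worst-case loss is at most $\eta K+o(K)$ as $K\to\infty$. For fixed $\epsilon$, let $t^*(\eta)$ be the infimum of all $t\ge1$ such that some $\epsilon$-private auction with loss rate $\eta$ runs in time $O(n^t)$.*

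**Definition 4.** ***Circuit-SAT Exponents.*** *A pair $(s,c)$ is admissible if a bounded-error randomized algorithm decides the satisfiability of Boolean circuits $C$ with $\lambda$ inputs and size $|C|\ge\lambda$ in time $O(2^{s\lambda}|C|^c)$.*

- *$\sigma$ is the infimum of $s\ge0$ over admissible pairs.*
- *$\sigma_0$ is the infimum of all $s$ such that, for every $c$, circuits of size at most $\lambda^c$ can be decided in randomized time $O(2^{s\lambda})$.*
- *Circuit-SAT is subexponential if there is one $c$ such that $(s,c)$ is admissible for every $s>0$.*

Exhaustive search gives an admissible pair with $s=1$, so $0\le\sigma_0\le\sigma\le1$.

Finally, an auction is *$\gamma$-truthful* if no player can raise its expected utility by more than $\gamma$ by misreporting its bid or ask. It is *individually rational* if truthful players never have negative utility. It is *budget balanced* if $PR\ge0$ always.

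## IV. Scheme Design

The scheme takes an integer $k\ge0$, which controls its running time, and a Circuit-SAT algorithm for an admissible pair $(s,c)$.

### A. Winner Determination

We run Greedy on all player sets close to the active set. For $o=(a,p)$ and $0\le j\le2k$, define

$$F_j(o)=\max\{(a-p)\Delta(S):|S\,\triangle\,S_o|\le j\},\qquad F_j=\max_{o\in\Pi}F_j(o).$$

Both quantities are nondecreasing in $j$, and $F_0=G$.

To compute $F_j(o)$, build a circuit whose input consists of $j$ fields of $\lceil\log_2(n+1)\rceil$ bits. Each field names a player or nobody. The circuit changes the membership of the named players in $S_o$, runs Greedy, and compares $\Delta$ with a threshold. It has size $\mathrm{poly}(n,k)$. Testing satisfiability for each threshold gives $F_j(o)$, and fixing the input bits one at a time gives a maximizing set.

After a pair $o$ has been announced, the platform uses fresh randomness to find a set $S$ attaining $F_{2k}(o)$. It runs Greedy on $S$, and deletes the players outside $S_o$ together with the bundles that depend on them. The result is a feasible assignment among $S_o$, even if the search errs.

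### B. Pricing

The *rank* $r(o)$ is the least $j\in\{0,\dots,k\}$ such that

$$F_{k+j}(o)\ge F_{k-j}.$$

If there is no such $j$, set $r(o)=k+1$. A pair maximizing $F_k(o)$ has rank zero.

The exponential mechanism would give weight $e^{-\epsilon r(o)/2}$ to $o$, which wastes a factor of two in the exponent. We use a capped rule instead. Put $y_o=e^{-\epsilon r(o)/4}$ and $A=(3me^\epsilon)^3$, and let

$$P(o)=\min\{Ay_o^4,\;zy_o\},\tag{4}$$

where $z\in(0,1]$ makes the total equal to one. There is exactly one such $z$, since the total is continuous and nondecreasing in $z$, and a pair of rank zero contributes exactly $z$.

The platform draws the announced pair from

$$Q(o)=\Big(1-\frac1K\Big)P(o)+\frac1{Km}.$$

Let $\xi=\frac{e^\epsilon-1}{(e^\epsilon+1)Km}$. We repeat the satisfiability tests and use enough arithmetic precision that the actual distribution $\tilde Q$ is within total variation distance $\xi$ of $Q$. We also make the final search fail with probability at most $\xi$.

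## V. Analysis

We first analyze the scheme. We then construct the hard markets and combine the two bounds.

### A. Guarantees of the Scheme

Primes denote quantities at a profile that differs in one entry.

**Lemma 1.** *For every pair $o$, $|r(o)-r'(o)|\le1$. If $r(o)\le k$, then $F_{2k}(o)\ge G$.*

*Proof:* The sets $S_o$ and $S'_o$ differ in at most one player. Hence $F_j(o)\le F'_{j+1}(o)$ and $F'_j(o)\le F_{j+1}(o)$ for $j<2k$. If $r(o)=j<k$, then
$$F'_{k+j+1}(o)\ge F_{k+j}(o)\ge F_{k-j}\ge F'_{k-j-1},$$
so $r'(o)\le r(o)+1$. This inequality is trivial when $r(o)\ge k$, and the reverse one follows by symmetry. Finally, $r(o)=j\le k$ gives $F_{2k}(o)\ge F_{k+j}(o)\ge F_{k-j}\ge G$. ■

**Lemma 2.** *For every pair $o$, $P'(o)\le e^\epsilon P(o)$.*

*Proof:* By Lemma 1, $y'_o/y_o\in[e^{-\epsilon/4},e^{\epsilon/4}]$. In view of (4), it suffices to show that $z'\le e^{3\epsilon/4}z$.

Call $o$ *capped* if $A(y'_o)^4<z'y'_o$. A capped pair has $P'(o)\le y'_o<A^{-1/3}$. The total $P'$-mass $u$ of the capped pairs is therefore at most $e^{-\epsilon}/3$.

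Suppose that $z'>e^{3\epsilon/4}z$. An uncapped pair then satisfies $P(o)\le zy_o<e^{-\epsilon/2}P'(o)$. A capped pair satisfies $P(o)\le Ay_o^4\le e^\epsilon P'(o)$. Some pair is uncapped, so summing gives
$$1<e^{-\epsilon/2}(1-u)+e^\epsilon u.$$
This rearranges to $u>1/(e^\epsilon+e^{\epsilon/2}+1)\ge e^{-\epsilon}/3$, a contradiction. ■

**Theorem 1.** *On $d$-bounded markets, the scheme is $\epsilon$-private, $\epsilon d$-truthful, individually rational and budget balanced. Its loss is at most*
$$27m^4e^{-\epsilon(k-2)}K+2kd^2+3.$$
*It runs in time $(2n)^{2ks}\,\mathrm{poly}(n,k,\epsilon+1/\epsilon)$, where the degree of the polynomial depends only on $c$.*

*Proof:* Lemma 2 gives $Q(o)\le e^\epsilon Q'(o)-(e^\epsilon-1)/(Km)$. Thus
$$\tilde Q(o)\le e^\epsilon\tilde Q'(o)+(e^\epsilon+1)\xi-\frac{e^\epsilon-1}{Km}=e^\epsilon\tilde Q'(o),$$
which proves privacy. Only active players trade and $a\ge p$, so the scheme is individually rational and budget balanced.

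Given $o$, the distribution of the assignment depends on a player's report only through whether that player is active. A truthful player is active exactly when its per-task utility is nonnegative. Truthful reporting is therefore optimal at each $o$, and gives some expected utility $U(o)\in[0,d]$. A misreport that changes $\tilde Q$ to $\tilde Q'$ earns at most $E_{\tilde Q'}[U]$. By privacy,
$$E_{\tilde Q}[U]\ge e^{-\epsilon}E_{\tilde Q'}[U]\ge E_{\tilde Q'}[U]-\epsilon d.$$

If $r(o)\le k$ and the final search succeeds, Lemma 1 and (3) give $PR\ge G-2kd^2$. By (4), the remaining event has probability at most $mAe^{-\epsilon(k+1)}+1/K+2\xi$. The loss bound follows because $G\le K$ and $\xi\le1/K$.

Finally, the scheme makes polynomially many satisfiability tests. Each circuit has size $\mathrm{poly}(n,k)$ and at most $(2n)^{2k}$ input strings. ■

### B. Hard Markets

Given a circuit $C$, we build a market in which lowering the charge is profitable exactly when $C$ is satisfiable. If it is, then changing $2k$ asks hands Greedy a satisfying input, and Greedy collects the extra revenue. Privacy forces a competitive auction to lower the charge with noticeable probability even before those asks change. This reveals whether $C$ is satisfiable.

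We use the PCP theorem [19] with bounded occurrences [20], [21], in its witness-preserving form.

**PCP Theorem.** *There is a constant $g_0>0$ and a polynomial-time map from circuits $C$ to CNF formulas $\varphi$, with at most three literals per clause and at most five occurrences per variable, such that the following hold. If $C$ is unsatisfiable, every truth assignment violates at least a $g_0$ fraction of the clauses. From $C$ and any $u$ with $C(u)=1$, a satisfying assignment of $\varphi$ can be computed in polynomial time.*

See [11] for witness-preserving PCP reductions. The steps in [20], [21] that bound the occurrences replace variables by copies, so they retain this property.

Call a clause *monotone* if its literals are all positive or all negative.

**Lemma 3.** *The PCP Theorem holds with all clauses monotone, for some rational constant $g\in(0,1]$ in place of $g_0$.*

*Proof:* Create a variable for each literal occurrence in $\varphi$. Replace each clause by the positive clause on its occurrences. For every two contradictory occurrences $v,v'$, add the clause $\neg v\vee\neg v'$. Each new variable lies in at most five clauses, and the number of clauses grows by a factor of at most seven. A satisfying assignment of $\varphi$ transfers directly.

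Conversely, take an assignment of the new formula. While some negative clause is violated, set one of its variables to false. This repairs that clause and breaks at most one positive clause, so the number of violations does not increase. At the end, the true occurrences are consistent. They extend to an assignment of $\varphi$ with no more violations. Any positive rational $g\le\min\{1,g_0/7\}$ therefore works. ■

Let $\psi$ be the monotone formula for $C$, and let $\mu$ be its number of clauses. It has at most $3\mu$ variables. Let $\pi(u)$ be the assignment computed from $u$, extended to a polynomial-time function of all $u\in\{0,1\}^\lambda$.

The construction takes integers $k,\ell\ge1$ with $2k\ell\ge\lambda$, and an integer $h\ge30/g$. Unless stated otherwise, $h=\lceil30/g\rceil$. Put

$$w=\frac1h,\quad \kappa=\frac{gw}4,\quad p_0=w^2,\quad a_0=1-w+\frac{gw}2,\quad \Gamma=\{p_0,\,2w,\,a_0,\,1\}.$$

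**The network.** We first build a circuit of NOR gates with fan-in one or two, in which every node has fan-out at most two. Its inputs, called *switches*, form $2k$ blocks. Each block has $2^\ell$ switches, labeled by $\{0,1\}^\ell$.

For each block and each $i\le\ell$, a balanced tree computes the OR of the switches whose label has $i$-th bit one. If exactly one switch of the block is on, these bits spell its label. Let $u$ be the first $\lambda$ of the $2k\ell$ bits so obtained. The network then computes $\pi(u)$, delivering each bit at a separate output gate. So far it has $2^\ell\,\mathrm{poly}(|C|,k,\ell)$ nodes.

Let $L$ be the least power of four that is at least this number of nodes. Below each output gate, attach a complete binary tree of one-input NOR gates with $L$ leaves. The leaves have even depth in the tree, so together they carry $L$ copies of $\pi(u)$. Put $B=L\mu$. The network has at most $L+6L\mu\le7B$ gates.

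**The players.** Every worker starts at the origin of a line with travel budget $2$. Every requestor has one task, located at $+1$ (*east*) or $-1$ (*west*). A worker can visit either side but not both.

1. Each node of the network is a worker. A gate asks $p_0$. A switch asks $p_0$ if it is on, and $1$ if it is off.
2. Each gate $v$ has two *gate requestors*, both bidding $1$. The east one has a task listed by $v$ and by the inputs of $v$. The west one has a task listed by $v$ and by a new *spare* worker asking $p_0$.
3. For each of the $L$ copies and each clause of $\psi$, there is a *test requestor* bidding $a_0$. It is east if the clause is positive and west otherwise. Its task is listed by the leaves carrying the clause's variables in that copy, and by a new *reserve* worker asking $2w$.
4. We add east *filler requestors* bidding $1$ until $K=hB$. Each has its own worker asking $p_0$.

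The node workers are indexed first, in topological order. The gate requestors precede all other requestors. They are indexed gate by gate in the same order, east before west.

A leaf lists at most seven tasks, and every other worker lists at most four. The market is therefore $7$-bounded. There are $B=wK$ test requestors, and

$$2^\ell\le K\le n\le 3K\le 2^\ell h\cdot\mathrm{poly}(|C|,k,\ell).\tag{5}$$

The market can be constructed in time of the same form as the last bound.

Let $x^0$ be the profile with every switch off. If $C$ is satisfiable, fix a satisfying input $u^*$. Let $x^*$ be a profile with exactly one switch on per block, chosen so that $u=u^*$. These two profiles differ in $2k$ asks. Write $o_{\rm hi}=(1,p_0)$ and $o_{\rm lo}=(a_0,p_0)$.

**Lemma 4.** *For every setting of the switches, Greedy serves all gate and filler requestors at both $o_{\rm hi}$ and $o_{\rm lo}$. At $o_{\rm lo}$, it serves exactly those test requestors whose clauses are satisfied by $\pi(u)$.*

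*Proof:* Every eligible worker has score zero in (2), so Greedy picks the one with least index. A switch lists only east tasks. It is therefore eligible for them exactly when it is on.

We show by induction that, once the two requestors of a gate $v$ have been processed, worker $v$ stands east if its value is one and west otherwise. Before they are processed, $v$ is at the origin. By induction, an input of $v$ is eligible for the east task exactly when its value is one.

If some input has value one, an input takes the east task, since it precedes $v$. Then $v$ takes the west task, since it precedes the spare. If no input has value one, $v$ takes the east task and the spare takes the west task. In both cases the position of $v$ is the NOR of its inputs, and both requestors are served.

Reserve workers are inactive at payment $p_0$. Hence a test requestor is served at $o_{\rm lo}$ exactly when one of its leaves stands on its side, that is, when its clause is satisfied. Fillers are served by their own workers. ■

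**Lemma 5.** *The market has the following properties.*

*(a) If $C$ is unsatisfiable, then at $x^0$ every feasible outcome with a pair other than $o_{\rm hi}$ earns at most $G-\kappa K$.*

*(b) If $C$ is satisfiable, then at $x^*$ every feasible outcome with a pair other than $o_{\rm lo}$ earns at most $G-\kappa K$.*

*(c) In both cases, $G$ is the optimal uniform-price revenue at that profile, and $OPT\ge(1-4w^2)K$.*

*Proof:* At $o_{\rm hi}$ the test requestors are inactive, and Greedy serves all the others. So Greedy is optimal at this pair and earns $V=(1-w^2)(1-w)K$. Note that
$$(1-w-w^2)K\le V\le(1-w)K.$$
Every pair other than $o_{\rm hi}$ and $o_{\rm lo}$ has $a-p\le1-2w$. It therefore earns at most $V-\kappa K$.

Suppose that $C$ is unsatisfiable, and take any feasible assignment at $o_{\rm lo}$. Call a leaf true if it visits the east. No leaf visits both sides, so every served test requestor corresponds to a satisfied clause. By Lemma 3, at least $gB=gwK$ test requestors are unserved. Since $w\le g/30$, the revenue is at most
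$$a_0(1-gw)K\le\Big(1-w-\frac{gw}2+w^2\Big)K\le V-\kappa K.$$
Thus $G=V$ is optimal, and (a) holds.

Suppose that $C$ is satisfiable. At $x^*$ and $o_{\rm lo}$, Greedy serves every requestor by Lemma 4. It earns
$$\Big(1-w+\frac{gw}2-w^2\Big)K\ge V+\kappa K.$$
This amount equals $G$ and is optimal, and (b) holds.

With individual prices, we can extend the assignment at $o_{\rm hi}$ by giving each test task to its reserve worker. This earns $V+w(a_0-2w)K\ge(1-4w^2)K$. ■

**Lemma 6.** *Let $\theta=e^{-\epsilon k}/8$ and $\delta\le\epsilon\theta$. Suppose that an $(\epsilon,\delta)$-private auction has loss at most $\theta\kappa K$ at the profile named in Lemma 5. Then $\lceil1/(4\theta)\rceil$ runs of the auction on $x^0$ decide whether $C$ is satisfiable, with error probability at most $3/8$.*

*Proof:* Let $f(x)$ be the probability of announcing $o_{\rm lo}$ at $x$. By Lemma 5(c), no outcome earns more than $G$ at the named profile. Lemma 5(a) then gives $f(x^0)\le\theta$ if $C$ is unsatisfiable. Lemma 5(b) gives $1-f(x^*)\le\theta$ if $C$ is satisfiable.

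In the second case, let $\bar x$ differ in $k$ asks from each of $x^0$ and $x^*$. Applying Definition 1 $k$ times in each direction gives
$$f(\bar x)\le e^{\epsilon k}\big(f(x^0)+\delta/\epsilon\big),\qquad 1-f(\bar x)\le e^{\epsilon k}\big(1-f(x^*)+\delta/\epsilon\big).$$
Adding these yields $8\theta\le f(x^0)+3\theta$. Hence $f(x^0)\ge5\theta$.

Declare $C$ satisfiable if some run announces $o_{\rm lo}$. A false positive has probability at most $1/4+\theta\le3/8$. A false negative has probability at most $e^{-5/4}<3/8$. ■

The test never constructs $x^*$. It also uses the revenue guarantee only at profiles where Greedy is optimal.

### C. The Time–Revenue Tradeoff

**Theorem 2.** *Fix $\epsilon>0$, $d\ge7$ and $q\ge4$.*

*(i) For every admissible $(s,c)$ and all $\eta\in(0,1)$,*
$$\frac{2\sigma}{\epsilon}\ln\frac1\eta-O(1)\;\le\;t^*(\eta)\;\le\;\frac{2s}{\epsilon}\ln\frac1\eta+O(1),$$
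*with constants independent of $\eta$. Consequently,*
$$\lim_{\eta\to0}\frac{t^*(\eta)}{\ln(1/\eta)}=\frac{2\sigma}{\epsilon}.$$

*(ii) The function $t^*$ is bounded if and only if Circuit-SAT is subexponential. In particular, a polynomial-time $\epsilon$-private auction with loss $o(K)$ makes Circuit-SAT subexponential.*

*Proof:* For the upper bound, apply Theorem 1 with $k=\lceil\epsilon^{-1}\ln(27q^8/\eta)\rceil+2$. Since $m\le q^2$, the loss is at most $\eta K+O(1)$. The time exponent is $2ks$ plus a constant that depends only on $c$.

For the lower bound, take an auction with loss rate $\eta$ and time $O(n^t)$. Let $k\ge1$ be any integer with $\eta<\kappa e^{-\epsilon k}/8$. Given $C$, build the market with $\ell=\lceil\lambda/(2k)\rceil+\ell_0$. Since $K\ge2^{\ell_0}$, a large enough constant $\ell_0$ makes the loss at most $\theta\kappa K$. By Lemma 6 and (5), we decide $C$ in time
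$$O\big(2^{t\lambda/(2k)}\,|C|^{c_1t}\big)\tag{6}$$
for an absolute constant $c_1$. Thus $t\ge2k\sigma$. Taking the largest permitted $k$ gives
$$t\ge2\sigma\Big(\frac1\epsilon\ln\frac{\kappa}{8\eta}-1\Big).$$
If no $k\ge1$ is permitted, this inequality is trivial. The limit follows by letting $s$ approach $\sigma$.

For (ii), suppose that $t^*(\eta)<t$ for all $\eta$. Then (6) holds for every $k$, so Circuit-SAT is subexponential. Conversely, if Circuit-SAT is subexponential, use $s=1/(2k)$ in the upper bound. The resulting exponent does not depend on $\eta$. ■

When $\sigma=1$, we may take $s=1$, and the two bounds in (i) differ by an additive constant. For all large $t$, the best loss rate in time $O(n^t)$ is then $\Theta(e^{-\epsilon t/2})$, with constants independent of $t$. By Lemma 6, the lower bounds also hold for $(\epsilon,\delta)$-privacy whenever $\delta\to0$ as $n\to\infty$.

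We next consider losses that are polynomially smaller than $K$.

**Theorem 3.** *Fix $d\ge7$, $q\ge4$ and $\beta\in(0,1)$.*

*(i) For fixed $\epsilon>0$, let $\alpha^*$ be the infimum of all $\alpha>0$ such that an $\epsilon$-private auction has loss $O(K^{1-\beta})$ and time $O(e^{\alpha\ln^2n})$. Then*
$$\frac{2\beta\sigma_0}{\epsilon}\le\alpha^*\le\frac{2\beta\sigma}{\epsilon}.$$

*(ii) Let $\epsilon\in(0,1]$ be part of the input. An $\epsilon$-private auction with time $\mathrm{poly}(n,1/\epsilon)$ and loss $K^{1-\beta}\mathrm{poly}(1/\epsilon)$ exists if and only if $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof:* The upper bound in (i) follows from Theorem 1 with $k=\lceil\beta\epsilon^{-1}\ln K\rceil$, since $K\le dn$.

For the lower bound, suppose that the loss is at most $c_2K^{1-\beta}$. Consider circuits of size at most $\lambda^c$, for any fixed $c$. Put
$$k=\big\lfloor\epsilon^{-1}\big(\beta\ell\ln2-\ln(8c_2/\kappa)\big)\big\rfloor,$$
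and take the least $\ell$ for which $2k\ell\ge\lambda$. Since $K\ge2^\ell$, Lemma 6 applies. As $\lambda\to\infty$,
$$\lambda=(1+o(1))\frac{2\beta\ln2}{\epsilon}\ell^2,\qquad \ln n=(1+o(1))\,\ell\ln2.$$
The $2^{O(\ell)}$ runs therefore take time $2^{(\alpha\epsilon/(2\beta)+o(1))\lambda}$. Hence $\sigma_0\le\alpha\epsilon/(2\beta)$.

For (ii), suppose that such an auction exists. Take $k=\lambda$ and $\epsilon=1/\lambda$, so that $\theta=1/(8e)$. Some $\ell=O(\log\lambda)$ makes the loss at most $\theta\kappa K$. The market has size polynomial in $|C|$, so Lemma 6 places Circuit-SAT in BPP.

Conversely, $\mathrm{NP}\subseteq\mathrm{BPP}$ makes some pair $(0,c)$ admissible. Theorem 1 with $k=\lceil\epsilon^{-1}\ln K\rceil+2$ then gives polynomial time and loss $O((1+\ln K)/\epsilon)$. ■

Finally, the obstruction applies to the benchmark exactly as stated in [1]. With larger bundles, it also survives any change of tie-breaking rule.

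**Theorem 4.** *Fix $\epsilon>0$.*

*(i) Suppose that a polynomial-time $\epsilon$-private auction satisfies $E[PR]\ge(G/K)\,OPT-o(K)$ on all $7$-bounded markets with four prices. Then Circuit-SAT is subexponential.*

*(ii) Fix $\nu>0$ and any tie-breaking rule for Greedy. If the rule is randomized, replace $G$ by its expectation. The lower bound in Theorem 2(i) holds for $K^\nu$-bounded markets with four prices.*

*Proof:* For (i), fix $k$ and choose $h\ge32/(g\theta)$. By Lemma 5(c), the loss at the named profile is at most
$$4w^2K+o(K)\le\theta\kappa K/2+o(K).$$
Lemma 6 applies once $K$ is large, so (6) holds for every $k$.

For (ii), we use bundle sizes to enforce the choices that indices enforced before. Let $H\le\mathrm{poly}(|C|,k,\ell)$ be the depth of the network. Modify the requestors of a gate $v$ at depth $j\in\{1,\dots,H\}$ as follows.

- The east requestor has $4H-2j+2$ tasks. Each input of $v$ lists all of them. Worker $v$ lists all but one, and a new worker lists just that one.
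- The west requestor has $4H-2j+1$ tasks. Worker $v$ lists all of them. Two spare workers split them into nonempty parts.

All new workers ask $p_0$. Each test requestor now has $2H$ tasks, all listed by its leaves and its reserve worker. Let $B=2HL\mu$ be the number of test tasks. There are at most $28B$ gate tasks, so single-task fillers can again bring the total to $K=hB$. The market is $28H$-bounded and satisfies (5).

Greedy now processes the gate requestors by depth, with east before west at each depth, and then processes the test requestors. An eligible worker has score zero exactly when it lists the whole outstanding bundle.

If an input of $v$ has value one, such an input takes the whole east bundle. Then $v$ is the only worker of score zero for the west bundle, and it moves west. Otherwise, only $v$ and the new worker are eligible for the east bundle, and both are needed. Then $v$ moves east and the spares serve the west bundle. Thus Lemma 4 holds however ties are broken.

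Lemmas 5 and 6 follow as before, counting test tasks in place of test requestors. In the proof of Theorem 2, increase $\ell$ by $O(\log|C|)$ so that $28H\le2^{\nu\ell}\le K^\nu$. This changes only the exponent of $|C|$ in (6). ■

## VI. Conclusion

The factor $K$ in the revenue guarantee of DPDA reflects a computational obstacle. In bounded markets it disappears with unlimited time. In polynomial time, it cannot be reduced to $o(K)$ unless Circuit-SAT is subexponential. The coefficient of $K$ can be made as small as desired, and the optimal time exponent for coefficient $\eta$ is $(2\sigma/\epsilon+o(1))\ln(1/\eta)$.

These results are worst-case and asymptotic, and the constant $\kappa$ inherited from the PCP theorem is small. They concern uniform-price auctions that compete with Greedy on each input. They do not exclude efficient private auctions that promise only a fixed fraction of the optimal revenue.
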